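# Multi-Armed Bandits with Correlations Learned from Another Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for bandits with correlated arms take the correlations as known. In applications they are estimated from a survey of users, who come from a different population than the one being served. We determine the minimax regret of this problem up to logarithmic factors. The result covers every survey size $N$, horizon $T$ and number of arms $K$, every bound on the spectrum of the reward covariance, and population shifts measured by any Rényi divergence of order at least two. For covariance of rank $d$ and density ratio at most $\Gamma$, the rate is $\min\{T,\sqrt{KT},\sqrt{dT}+\Gamma dT/N\}$. So about $\Gamma\sqrt{dT}$ surveyed users give the same worst-case regret as exact knowledge of their population. The rate is attained by a polynomial-time algorithm that learns pseudo-rewards together with their safety buffers and is not told the spectrum.

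## 1 Introduction

### 1.1 Background and Motivation

**Bandits with known correlations.** With $K$ unrelated arms, the worst-case regret over $T$ rounds is of order $\min\{T,\sqrt{KT}\}$ [3]. Gupta, Chaudhari, Joshi and Yağan [1] observed that one user's responses to different arms are often correlated, so that pulling one arm can rule out others. They express this through *pseudo-rewards*, which are known upper bounds on $\mathbb E[R_\ell\mid R_k=r]$. Arms that these bounds rule out need only $O(1)$ pulls.

**Bandits with learned correlations.** That guarantee requires the bounds to hold in the population being served. In the experiments of [1], however, they are estimated from the joint ratings of one group of users, sometimes padded by a hand-chosen safety buffer, and applied to another group. The authors also note that learning them may be hard when there are many arms.

This leaves the intended application without a theory. Which correlations survive a change of population? How many users must be surveyed to find them? What regret is then possible?

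### 1.2 An Illustrative Example

Consider a tennis advertisement, a football advertisement and one showing both sports. A user's ratings are $G_1,G_2\in\{0,1\}$ and $G_3=(G_1+G_2)/2$. If the two tastes are independent fair coins in the surveyed population, then $\mathbb E[G_3\mid G_1=1]=3/4$. Now serve only users with $G_1=G_2$. No kind of user is more than twice as common as before, yet the conditional mean becomes $1$. The learned pseudo-reward is invalid.

**Relations that hold user by user.** The identity $G_3=(G_1+G_2)/2$ survives any reweighting, and it is cheap to verify. If it holds for $N$ fresh surveyed users, then with constant confidence it fails for only an $O(1/N)$ fraction of their population. Estimating an average from the same users gives error $N^{-1/2}$.

In general such relations are approximate and involve many arms. Their coefficients can amplify the errors caused by users whom the survey missed. Controlling this amplification is the main difficulty.

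### 1.3 Main Contributions and Organization

**i) A model for learned correlations.** Section 2 describes a bandit with a survey from a shifted population. Its difficulty is measured by an *effective number of arms*, computed from the reward covariance.

**ii) An algorithm that learns its own safety buffers.** Section 3 presents Survey-Elim. It needs no latent features, rank or eigenvalue condition.

**iii) The minimax regret.** Section 4 gives matching upper and lower bounds for every spectral profile. The simplest case is the following.

**Proposition 1 (Low-rank correlations).** *Suppose the reward covariance has rank at most $d\ge2$, and the served population has density at most $\Gamma\ge2$ with respect to the surveyed one. Up to powers of $\log(KT)$, the minimax regret with $N$ surveyed users is*
$$\min\Big\{T,\ \sqrt{KT},\ \sqrt{dT}+\frac{\Gamma dT}{N}\Big\}.$$

**iv) Joint ratings are essential.** Unlimited offline data on each arm separately cannot improve on $\min\{T,\sqrt{KT}\}$, even at rank one (Proposition 2).

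Complete proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Correlated Bandits with a Survey

Let $K,T\ge2$ and $N\ge1$. A user is a vector $G\in[0,1]^K$. Showing arm $k$ to this user gives a reward $R\in[0,1]$ with $\mathbb E[R\mid G]=G_k$. For example, $R$ may be the rating $G_k$ itself, or a click with that probability.

There are two unknown distributions of users, the *source* $P_0$ and the *target* $P$. The player first receives a *survey* of $N$ independent vectors from $P_0$. In each of $T$ rounds, an independent user then arrives from $P$. The player pulls one arm and sees only its reward.

Put $\mu_k=\mathbb E_PG_k$ and $\Delta_k=\max_j\mu_j-\mu_k$. If arm $k$ is pulled $n_k(T)$ times, the regret is $Reg(T)=\sum_k\Delta_kn_k(T)$. Expectations include the randomness of the survey.

**Definition 1 (Population shift).** Fix $p\in[2,\infty]$ and $\Gamma\ge2$, and put $\kappa=1-1/p\in[\frac12,1]$. We assume $P\ll P_0$ and
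$$\|dP/dP_0\|_{L^p(P_0)}\le\Gamma^\kappa .\tag{1}$$

Equivalently, the Rényi divergence of order $p$ is at most $\log\Gamma$. For $p=\infty$ the density ratio is at most $\Gamma$, and for $p=2$ we have $1+\chi^2(P\|P_0)\le\Gamma$. The player knows $p$, $\Gamma$ and $T$. By Hölder's inequality, every set $E$ of users satisfies
$$P(E)\le\psi(P_0(E)),\qquad \psi(z):=(\Gamma z)^\kappa .\tag{2}$$

### 2.2 The Effective Number of Arms

Let $\Sigma$ be the covariance matrix of $G$ under $P_0$, and $\Sigma_U$ its principal submatrix on a set $U$ of arms. For positive semidefinite $X$, write $f(X)=\operatorname{tr}[X(X+I)^{-1}]$.

**Definition 2 (Effective number of arms).** For $n>0$,
$$d(n)=\max_{U\ne\emptyset}f\big(n\Sigma_U/|U|\big).$$

This is a soft count of the eigenvalues of $\Sigma_U/|U|$ above $1/n$. It never exceeds the rank of $\Sigma$.

**Definition 3 (Profile).** A profile is a nondecreasing function $D:(0,\infty)\to[2,\infty)$ for which $D(n)/n$ is nonincreasing. The class $\mathcal I(D)$ consists of all instances that satisfy (1) and have $d(n)\le D(n)$ for every $n$.

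Every source population has the profile $\max\{2,d(\cdot)\}$, so none is excluded.

### 2.3 Special Case: A Latent Random Source

Following [1, 2], let $G_k=g_k(X)$ for a hidden variable $X$ whose law differs between the populations. If the two laws of $X$ satisfy (1), so do those of $G$. Here the functions $g_k$ are unknown, and $X$ is hidden in the survey too.

If $X$ takes $d$ values, then $d(n)\le d$. More generally, suppose every $g_k$ is within $\delta$ in $L^2(P_0)$ of one $r$-dimensional function space. Fact 1 in Appendix A then gives $d(n)\le r+2n\delta^2$. For uniformly $\nu$-Hölder functions on $[0,1]^q$, piecewise polynomial approximation yields $d(n)=O(n^{q/(q+2\nu)})$, whatever the number of arms.

### 2.4 Comparison with Related Models

1. **Known structure.** The guarantees in [1, 2], and those for structured bandits [4, 5], treat the constraints linking the arms as given.

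2. **Offline data on single arms.** Cheung and Lyu [6] and Prevost et al. [7] study transfer from offline samples of individual arms. The savings obtained here require joint samples.

3. **Kernel bandits.** If $P_0$ is known, Cauchy–Schwarz places $\mu-\mathbb E_{P_0}G$ in the ball of radius $\sqrt\Gamma$ of the Hilbert space with kernel $\Sigma$. Regret of order $\sqrt{T\times\text{effective dimension}}$ is then familiar [8, 9]. With a finite survey, one can use the empirical kernel and treat the sampling error $N^{-1/2}$ as misspecification. Known bounds amplify it by $\sqrt d$ [9, 10], giving an extra $T\sqrt{d/N}$ and requiring $N\approx T$. For bounded density ratios, the correct term turns out to be $Td/N$.

4. **Learned subspaces and priors.** Kausik, Tan and Tewari [12] learn a latent subspace offline. Their offline term decays as $N^{-1/2}$ and grows polynomially with the ambient dimension. Their data are short noisy trajectories, so the results are not directly comparable with ours. Wang, Kim and Kaelbling [13] learn a Gaussian process prior from more than $T$ sample functions.

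Several tools are borrowed. Elimination with robust importance-weighted estimates is used in [9]. The exchangeability step in Lemma 1 is standard for ridge regression [14]. Fitting a constant fraction of the columns and recursing is an idea from low-rank approximation [15]. The lower bounds use nearly orthogonal features [10, 11] and moment matching from support-size estimation [16, 17], which [18] also applies to treatment effects. To our knowledge, the dependence on $N$ in both bounds is new.

## 3 The Proposed Survey-Elim Algorithm

Set
$$\Lambda=\lceil40\log(KT)\rceil,\quad M=\Big\lfloor\frac N{2\Lambda^2}\Big\rfloor,\quad \tau_N=\Big(\frac N\Gamma\Big)^{2\kappa},\quad T_0=\min\{T,\tau_N\},\quad\lambda=\frac N{\Gamma T_0}.$$
Split the survey into $2\Lambda^2$ batches of $M$ users. No batch is used twice.

### 3.1 Learned Pseudo-Rewards and Safety Buffers

**Definition 4 (Learned pseudo-reward).** Given a set $U$ of arms and a training batch $G^1,\dots,G^M$, put
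$$x_i=\frac{G^i_U}{\sqrt{|U|}},\qquad V=\sum_{i=1}^Mx_ix_i^\top,\qquad A=V(V+\lambda I)^{-1},\qquad v=1+4\operatorname{tr}A .$$
If a pull of $j\in U$ gives reward $R$, the pseudo-reward of $k\in U$ is $\phi_{k,j}(R)=|U|A_{kj}R$.

Define the residual $\rho_k(G)=G_k-\sum_{j\in U}A_{kj}G_j$, and let $v_k=|U|\sum_{j\in U}A_{kj}^2$. When $j$ is uniform on $U$,
$$\mathbb E\,\phi_{k,j}(R)=\mu_k-\mathbb E_P\rho_k,\qquad \mathbb E\,\phi_{k,j}(R)^2\le v_k .\tag{3}$$
The bias $\mathbb E_P\rho_k$ depends on the unknown target. A second batch is used to bound it.

**Definition 5 (Safety buffer).** Fix an accuracy $\epsilon$. Let $\hat q_k(s)$ be the fraction of a validation batch with $|\rho_k(G)|>s$. The buffer of arm $k$ is
$$B_k=\epsilon+\sum_{s\in\{\epsilon,2\epsilon,4\epsilon,\dots\},\ s\le2\sqrt v}s\,\psi\Big(2\hat q_k(s)+\frac{2\Lambda}M\Big).$$
Arm $k$ is *certified* if $v_k\le v$ and $B_k\le2\epsilon$.

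### 3.2 The Algorithm

All arms are initially active. Phase $h=1,2,\dots$ has accuracy $\epsilon=2^{-h}$ and starts with $U$ equal to the active set.

**Step 1: Certify arms.** Use two fresh batches to compute $A$, $v$ and the set $W\subseteq U$ of certified arms.

**Step 2: Estimate the certified arms.** Make $\Lambda$ groups of $\lceil4v/\epsilon^2\rceil$ pulls, each of an independent uniform arm in $U$. For $k\in W$, let $\hat\mu_k$ be a median of the group averages of its pseudo-rewards. Remove $W$ from $U$.

Repeat Steps 1 and 2 while $U\ne\emptyset$, at most $\Lambda$ times, and not at all if $M=0$. If arms remain, run Step 2 once with $A=I$, $v=|U|$ and $W=U$. We call this the *direct step*.

**Step 3: Eliminate non-competitive arms.** Deactivate every arm whose estimate is more than $6\epsilon$ below the largest estimate of this phase.

The algorithm stops after $T$ pulls. Phase $h$ needs at least $4^h$ pulls, so there are at most $H=\lceil\log_2T\rceil\le\Lambda$ phases, and the batches suffice. The running time is polynomial in $K$, $N$ and $T$.

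## 4 Regret Analysis and Bounds

### 4.1 Three Sources of Error

For a profile $D$, define
$$\beta(t)=\sqrt{\frac{D(\Gamma t)}t},\qquad u_N=\beta(\tau_N),\qquad m_N=\sup_{0<s\le1}\ s\,\min\Big\{1,\frac{\Gamma D(N/s^2)}N\Big\}^{\kappa}.$$
The function $\beta$ is nonincreasing. Each quantity is a regret per round with its own cause:

- $\beta(T)$ is the cost of learning the target when the source is known.
- $u_N$ is the cost of one kind of user that the survey misses.
- $m_N$ is the cost of many rare kinds of user that the survey cannot count.

Put
$$\Psi=\min\Big\{T,\ \sqrt{KT},\ T\big(\beta(T)+u_N+m_N\big)\Big\}.$$

### 4.2 Regret Bounds

Below, $c$ and $C$ denote positive universal constants.

**Theorem 1 (Upper bound).** *For every profile $D$ and every instance in $\mathcal I(D)$, Survey-Elim satisfies*
$$\mathbb E[Reg(T)]\le C\Lambda^3\Psi .$$
*Every suboptimal arm has $\mathbb E[n_k(T)]\le C\Lambda^2/\Delta_k^2$. If the smallest positive gap satisfies $\Delta_{\min}\ge C\Lambda^3(\beta(T)+u_N+m_N)$, then also $\mathbb E[Reg(T)]\le C\Lambda^2D(\Gamma T)/\Delta_{\min}$.*

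**Theorem 2 (Lower bound).** *For every profile $D$ and every policy, some instance in $\mathcal I(D)$ with Bernoulli rewards has*
$$\mathbb E[Reg(T)]\ge c\Lambda^{-4}\Psi .$$
*A policy that is told $P_0$ still has worst-case regret at least $c\min\{T,\sqrt{KT},T\beta(T)\}$.*

The algorithm does not use $D$, so it is optimal up to logarithms for all profiles at once. For $D\equiv d$ and $p=\infty$, we have $u_N=\Gamma\sqrt d/N$ and $m_N=\min\{1,\Gamma d/N\}$. This proves Proposition 1.

### 4.3 Proof Sketch

**i) Residuals are small on average over arms.** The matrix $I-A$ is a contraction. Even a user unlike anyone surveyed therefore has root-mean-square residual at most $1$. Exchangeability shows that, at the relevant scales $s$, only about a fraction $D(N/s^2)/N$ of users have residual above $s$.

**ii) Validation finds the arms that are predicted well.** A particular arm may suffer large amplification, but in expectation at least half the arms do not. The buffers identify them. Refitting on the rest covers all arms in logarithmically many steps.

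**iii) The survey can hide the best arm.** The lower bound plants one better arm while keeping the survey nearly independent of its identity. For $u_N$, a missed user cancels the trace that this arm leaves on the others. For $m_N$, more rare types like the arm than dislike it, but the two groups produce almost the same survey counts.

### 4.4 Discussion on Regret Bounds

**How large a survey is needed.** The table evaluates $\Psi/T$ for $K\ge T$, omitting constants and the cap at $1$. The last column is the survey size at which the rate for a known source is reached.

| Setting | Regret per round | Survey size |
|---|---|---|
| Rank $d$, $p=\infty$ | $\sqrt{d/T}+\Gamma d/N$ | $\Gamma\sqrt{dT}$ |
| Rank $d$, any $p$ | $\sqrt{d/T}+(\Gamma d/N)^\kappa$ | $\Gamma d\,(T/d)^{1/(2\kappa)}$ |
| $D(n)=\max\{2,n^\alpha\}$, $0<\alpha<1$, $\Gamma=2$ | $T^{-(1-\alpha)/2}+N^{-(1-\alpha)\min\{\kappa,1/(2\alpha)\}}$ | $T^{\max\{\alpha,1/(2\kappa)\}}$ |
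| Any $D$, $p=2$ | $\beta(\min\{T,N/\Gamma\})$ | at most $\Gamma T$ |

For fixed rank and bounded density ratio, about $\sqrt T$ users suffice. Such a survey determines each covariance entry only to within $T^{-1/4}$, yet it supports decisions accurate to $T^{-1/2}$.

**What the survey must contain.** The next result explains two features of the model.

**Proposition 2 (Unpaired and noisy ratings).** *The worst-case regret is at least $c\min\{T,\sqrt{KT}\}$ in each of the following cases.*

*(a) The covariance has rank one, and the survey is replaced by exact knowledge of all $K$ marginals of $P_0$.*

*(b) The survey has any size, $G$ is a function of a hidden binary $X$ plus noise that is independent across arms, and only the law of $X$ shifts.*

Part (a) confirms that correlation between *realized* rewards, which [1] emphasizes, is the resource being used. Part (b) shows why $d(n)$ must count all variation between users. A survey cannot distinguish noise in one arm from a trait that will be more common in the target.

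## 5 Conclusion

We determined, up to logarithms, how much a finite survey of another population can reduce exploration. The answer depends on the covariance spectrum and on the tails of the density ratio. Several questions remain.

**Structure beyond covariance.** Our bounds are minimax over a profile. A particular population may have further structure that permits smaller regret.

**Incomplete surveys.** We assumed that every surveyed user rates every arm. The optimal rate with missing ratings is open.

**Drifting targets.** The buffers are valid for all targets satisfying (1) at once, but elimination needs a fixed target. We do not know whether $\Psi$ is attainable when the target changes every round.

## Appendix A: Standard Results

**Fact 1.** On positive semidefinite matrices, $f$ is monotone, concave and subadditive, and $f(X)\le\min\{\operatorname{rank}X,\operatorname{tr}X\}$.

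The first two properties follow from $f(X)=\operatorname{tr}[I-(X+I)^{-1}]$. For subadditivity, use $\operatorname{tr}[X(X+Y+I)^{-1}]\le f(X)$ and its counterpart for $Y$.

**Fact 2.** If $\hat q$ averages $M$ independent Bernoulli$(q)$ variables, then $q\le2\hat q+2\Lambda/M$ with probability at least $1-e^{-\Lambda}$.

This is Markov's inequality with $\mathbb Ee^{-M\hat q}\le e^{-Mq/2}$.

**Fact 3.** Take $\Lambda$ independent averages, each of $\lceil4v/\epsilon^2\rceil$ i.i.d. variables with variance at most $v$. Their median is within $\epsilon$ of the mean with probability at least $1-e^{-\Lambda/8}$.

This follows from Chebyshev's and Hoeffding's inequalities.

**Fact 4.** Let two Bernoulli bandits differ only in arm $k$, whose means are $x$ and $y\in[\frac14,\frac34]$. Suppose a policy pulls $k$ an expected $n$ times in the first. Its expected number of pulls of $k$ in the second is at most $n+T|x-y|\sqrt{8n/3}$.

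The relative entropy between the two runs is at most $n(x-y)^2/(y(1-y))$, so this is Pinsker's inequality.

## Appendix B: Results for a Single Step

**Lemma 1.** *Let $x,x_1,\dots,x_M$ be i.i.d. in the Euclidean unit ball, with $S=\mathbb Exx^\top$. Put $V=\sum_ix_ix_i^\top$ and $r=\|\lambda(V+\lambda I)^{-1}x\|$. Then $r\le1$. For $s>0$ and $\theta=\max\{\lambda,s^2\}$,*
$$\pi(s):=\mathbb E\min\Big\{1,\frac{r^2}{s^2}\Big\}\le\frac{2\theta}{s^2}\cdot\frac{f((M+1)S/\theta)}{M+1}.$$

*Proof.* For each eigenvalue $w$ of $V$,
$$\frac{\lambda^2}{(w+\lambda)^2}\le\frac\lambda{w+\lambda}\le\frac\theta{w+\theta}\le1 .$$
Hence $r\le1$ and $r^2\le\theta\ell$, where $\ell=x^\top(V+\theta I)^{-1}x$. Since $\theta\ge s^2$,
$$\min\Big\{1,\frac{r^2}{s^2}\Big\}\le\frac{2\theta}{s^2}\cdot\frac\ell{1+\ell}=\frac{2\theta}{s^2}\,x^\top(V+xx^\top+\theta I)^{-1}x,$$
by the Sherman–Morrison formula. The $M+1$ vectors are exchangeable, so the last quadratic form has expectation $\mathbb Ef((V+xx^\top)/\theta)/(M+1)$. Concavity of $f$ finishes the proof. ∎

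For the analysis, let the algorithm complete all $H$ phases and charge regret only for its first $T$ pulls. In these phases $\epsilon\ge1/(2T)$ and $v\le5K$. The thresholds of Definition 5 therefore lie in
$$\mathcal G=\{\epsilon,2\epsilon,\dots\}\cap(0,2\sqrt{5K}],$$
which has at most $\Lambda$ elements.

**Lemma 2.** *With probability at least $1-C/T$, every estimate in every phase satisfies $|\hat\mu_k-\mu_k|\le3\epsilon$.*

*Proof.* Condition on the past and on a training batch. By Fact 2 and (2),
$$P(|\rho_k|>s)\le\psi\big(2\hat q_k(s)+2\Lambda/M\big)\tag{4}$$
for all $k\in U$ and $s\in\mathcal G$, except with probability $K\Lambda e^{-\Lambda}$.

For a certified arm, Cauchy–Schwarz gives $|\rho_k|\le1+\sqrt{v_k}\le2\sqrt v$. Every $z\in[0,2\sqrt v]$ satisfies $z\le\epsilon+\sum_ss\mathbf 1\{z>s\}$, with the sum over the thresholds of Definition 5. Thus (4) implies $\mathbb E_P|\rho_k|\le B_k\le2\epsilon$. In the direct step, $\rho_k=0$ and $v_k=v$.

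By (3) and Fact 3, each estimate is within $\epsilon$ of $\mu_k-\mathbb E_P\rho_k$, except with probability $e^{-\Lambda/8}$. The total failure probability is at most
$$K\Lambda^3e^{-\Lambda}+K\Lambda e^{-\Lambda/8}\le C/T.\qquad∎$$

Write
$$\epsilon_*=\beta(T_0)+m_N,\qquad\epsilon_0=500\Lambda^3\epsilon_*.$$
Note that $\beta(T_0)=\max\{\beta(T),u_N\}$.

**Lemma 3.** *Consider Step 1 in a phase with $\epsilon\ge\epsilon_0$. Conditionally on the past,*
$$\mathbb Ev\le9D(\Gamma T_0),\qquad\mathbb E|U\setminus W|\le|U|/2 .$$

*Proof.* We have $\epsilon\le\frac12$ and $\epsilon_*\ge(\Gamma/N)^\kappa$, so $N\ge2\Lambda^2$. Consequently $M\ge N/(4\Lambda^2)$ and $N/(2\Lambda^2)\le M+1\le N$.

Both batches are independent of $U$. The second moment $S$ of $G_U/\sqrt{|U|}$ is $\Sigma_U/|U|$ plus a matrix of rank at most one. Fact 1 gives $f(nS)\le1+D(n)\le2D(n)$. By concavity,
$$\mathbb E\operatorname{tr}A\le f(NS/\lambda)\le2D(\Gamma T_0),$$
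which proves the first claim.

*Tails of the residuals.* For a fresh source user, the average of $\rho_k^2$ over $k\in U$ is the quantity $r^2$ of Lemma 1. The average of $\mathbb E\hat q_k(s)$ over $k$ is thus at most $\pi(s)$. We claim that
$$s\,\psi(2\pi(s))\le16\Lambda^2\epsilon_*\qquad(s\in\mathcal G).\tag{5}$$
Lemma 1 gives $\psi(2\pi(s))\le16\Lambda^2z^\kappa$, where $z=\Gamma\theta D(N/\theta)/(s^2N)$. There are three cases.

- If $s\le1$ and $\theta=s^2$, then $z=\Gamma D(N/s^2)/N$ and $s\min\{1,z\}^\kappa\le m_N<s$. Hence $z<1$ and $sz^\kappa\le m_N$.
- If $s\le1$ and $\theta=\lambda$, then $z=\beta(T_0)^2/s^2\le1$. Since $\kappa\ge\frac12$, we get $sz^\kappa\le\beta(T_0)$.
- If $s>1$, then $\pi(s)=\pi(1)/s^2$ because $r\le1$. The left side of (5) is $s^{1-2\kappa}\psi(2\pi(1))$, which is at most its value at $s=1$.

*Size of the buffers.* The function $\psi$ is concave and subadditive, and the thresholds in Definition 5 sum to at most $4\sqrt v$. Therefore
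$$\mathbb E\frac1{|U|}\sum_{k\in U}(B_k-\epsilon)\le\sum_{s\in\mathcal G}s\,\psi(2\pi(s))+4\psi(2\Lambda/M)\,\mathbb E\sqrt v .$$
The first term is at most $16\Lambda^3\epsilon_*$ by (5). In the second, $\psi(2\Lambda/M)\le8\Lambda^3/\sqrt{T_0}$ and $\mathbb E\sqrt v\le3\sqrt{D(\Gamma T_0)}$. The total is at most $112\Lambda^3\epsilon_*\le\epsilon/4$. By Markov's inequality, the expected fraction of arms with $B_k>2\epsilon$ is at most $\frac14$.

Finally, the average of $v_k$ is $\operatorname{tr}A^2\le\operatorname{tr}A<v/4$. So at most a quarter of the arms have $v_k>v$. ∎

## Appendix C: Regret Bounds for Survey-Elim

**Proof of Theorem 1.** The failure event of Lemma 2 contributes $O(1)$ to the regret and to each expected pull count. Outside it, optimal arms are never eliminated, and the survivors of a phase have gap at most $12\epsilon$. Every arm active in a phase of accuracy $\epsilon$ thus has gap at most $24\epsilon$.

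Step 2 makes at most $5\Lambda v/\epsilon^2$ uniform pulls from $U$, and $v\le5|U|$. Each active arm therefore receives at most $50\Lambda^2/\epsilon^2$ expected pulls per phase. Summing over phases with $\epsilon\ge\Delta_k/24$ gives $\mathbb E[n_k(T)]\le C\Lambda^2/\Delta_k^2$. Splitting the arms at gap $\Lambda\sqrt{K/T}$ gives
$$\mathbb E[Reg(T)]\le C\Lambda\sqrt{KT}.\tag{6}$$

Now consider a phase with $\epsilon\ge\epsilon_0$. By Lemma 3, the expected number of arms reaching the direct step is at most $K2^{-\Lambda}\le1$. The expected length of the phase is at most
$$\frac{5\Lambda\,(9\Lambda D(\Gamma T_0)+1)}{\epsilon^2}\le\frac{50\Lambda^2D(\Gamma T_0)}{\epsilon^2}.\tag{7}$$
Pulls in the remaining phases cost at most $24\epsilon_0$ each. Since $D(\Gamma T_0)=T_0\beta(T_0)^2\le T\epsilon_*^2$,
$$\mathbb E[Reg(T)]\le\frac{2400\Lambda^2D(\Gamma T_0)}{\epsilon_0}+24\epsilon_0T+O(1)\le C\Lambda^3T\epsilon_* .$$
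Together with (6) and $Reg(T)\le T$, this proves the main bound.

If $\Delta_{\min}\ge24\epsilon_0$, suboptimal arms are active only in phases with $\epsilon\ge\Delta_{\min}/24\ge\epsilon_0$. Multiplying (7) by $24\epsilon$ and summing over these phases proves the last claim. ∎

## Appendix D: Lower Bounds

Rewards in this appendix are Bernoulli$(G_k)$. The online feedback then depends on $P$ only through $\mu$.

**Lemma 4.** *Let $2\le K'\le K$ and $0<\Delta\le\frac1{40}\sqrt{K'/T}$. Suppose that one probability space carries reference offline data $S^0$, reference means $\mu^0$, and, for each $k\le K'$, a random instance with its offline data $S^k$ and means $\mu^k$. Suppose that for each $k$, with probability at least $0.9$:*

1. *$S^k=S^0$, and $\mu_j^k=\mu_j^0$ for all $j\ne k$;*
2. *$\mu_k^k\ge\mu_j^k+\Delta$ for all $j\ne k$;*
3. *$|\mu_k^k-\mu_k^0|\le3\Delta$ and $\mu_k^k\in[\frac14,\frac34]$.*

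*Then every policy has expected regret at least $T\Delta/4$ on one of these instances.*

*Proof.* Let $n_k$ be the conditional expected number of pulls of $k$ when the policy receives $S^0$ and plays against $\mu^0$. Then $\sum_kn_k\le T$. On the stated event, Fact 4 bounds the corresponding number for instance $k$ by $n_k+T\Delta\sqrt{24n_k}$. By Jensen's inequality, the expected regret averaged over $k$ is at least
$$T\Delta\Big(0.9-\frac1{K'}-\Delta\sqrt{24T/K'}\Big)\ge\frac{T\Delta}4.\qquad∎$$

Two observations will show that our instances lie in $\mathcal I(D)$. Call $o=(\frac12,\dots,\frac12)$ the *neutral user*.

- **Shift.** If $P=\sum_iw_iQ_i$ is a mixture and $P_0\ge q_iQ_i$ for each $i$, then
$$\|dP/dP_0\|_{L^p(P_0)}\le\sum_iw_iq_i^{-\kappa}.\tag{8}$$
Indeed, $dQ_i/dP_0$ has mean $1$ and is at most $1/q_i$.

- **Profile.** The covariance is dominated by $\mathbb E(G-o)(G-o)^\top$. If this matrix has rank at most $J$ and diagonal entries at most $J/n_1$, Fact 1 and Definition 3 give
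$$d(n)\le J\min\{1,n/n_1\}\le J\,D(n)/D(n_1).\tag{9}$$

**Proof of Theorem 2.** We treat the three terms separately.

**The term $\beta(T)$.** Let $J=\lfloor\min\{K,T,D(\Gamma T)\}\rfloor\ge2$ and $a=\frac1{40}\sqrt{J/T}$. A source user is neutral with probability $1-2/\Gamma$. Otherwise $G_j=\frac12+a\xi_j$ for $j\le J$, with independent fair signs $\xi_j$, and $G_j=\frac12$ for $j>J$. Inequality (9), with $n_1=\Gamma T$, gives $d(n)\le D(n)$.

For $k\le J$, obtain the target by conditioning on the user being non-neutral with $\xi_k=1$. This event has probability $1/\Gamma$, so (1) holds. Arm $k$ has mean $\frac12+a$, and every other arm has mean $\frac12$.

The source does not depend on $k$. Apply Lemma 4 with $K'=J$, $\mu^0=o$ and $\Delta=a$. Even when $P_0$ is revealed, the regret is at least
$$c\min\{T,\sqrt{KT},T\beta(T)\}.\tag{10}$$

**The term $u_N$.** Set
$$J=\Big\lfloor\frac{D(\Gamma\tau_N)}2\Big\rfloor,\qquad q=\frac1{10\max\{N,\Gamma\}},\qquad h=\frac{(\Gamma q)^\kappa}{10},$$
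and take $0<a\le\frac14\min\{1,h\sqrt{J/\log K}\}$. Hoeffding's inequality and a union bound give vectors $g_1,\dots,g_K\in\{\pm1\}^J$ such that $\gamma_{jk}=\langle g_j,g_k\rangle/J$ satisfies
$$|\gamma_{jk}|\le2\sqrt{(\log K)/J}\qquad(j\ne k).$$

Under a distribution $Q$, let the user be neutral with probability $1-2/\Gamma$. Otherwise $G_j=\frac12+a\sigma g_j(i)$, where $i$ is uniform on $\{1,\dots,J\}$ and $\sigma$ is an independent fair sign. Let $Q^k$ be $Q$ conditioned on being non-neutral with $\sigma=g_k(i)$. Then $Q\ge Q^k/\Gamma$, and arm $j$ has mean $\frac12+a\gamma_{jk}$ under $Q^k$.

Define a hidden user $z^k$ by $z_k^k=\frac12$ and $z_j^k=\frac12-a\gamma_{jk}/(12h)$ for $j\ne k$. The bound on $a$ ensures $z^k\in[0,1]^K$. Instance $k$ is
$$P_0=(1-q)Q+q\delta_{z^k},\qquad P=\Big(\frac{11}{12}-h\Big)Q+\frac1{12}Q^k+h\delta_{z^k}.$$

By (8), the norm in (1) is at most $1.02+0.2\,\Gamma^\kappa\le\Gamma^\kappa$, since $\Gamma^\kappa\ge\sqrt2$. Because $h^2\le1/\tau_N$, inequality (9) applies to $Q$ with $n_1=\Gamma\tau_N$. The hidden user adds a matrix of rank at most one. Hence $d(n)\le D(n)/2+1\le D(n)$.

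Arm $k$ has target mean $\frac12+a/12$, and every other arm has mean exactly $\frac12$. The survey can be coupled to equal a sample from $Q$ with probability at least $1-Nq\ge0.9$. Lemma 4 therefore applies with $K'=K$, $\mu^0=o$ and $\Delta=a/12$. Choose $a$ as large as its conditions allow. Since $h\sqrt J\ge\min\{1,u_N\}/200$, the regret is at least
$$c\Lambda^{-1/2}\min\{T,\sqrt{KT},Tu_N\}.\tag{11}$$

**The term $m_N$.** Fix $s\in(0,1]$, and put
$$y=s\min\Big\{1,\frac{\Gamma D(N/s^2)}N\Big\}^\kappa,\qquad J=\Big\lfloor\min\Big\{D(N/s^2),\frac N\Gamma\Big\}\Big\rfloor .$$
Then $y\le1$ and $y\le s(\Gamma(J+1)/N)^\kappa$. We show that the worst-case regret is at least
$$c\Lambda^{-4}\min\{\sqrt{KT},Ty\}.\tag{12}$$
Let $L=1+\lceil\log_2(100T)\rceil$ and $J_0=128L^2\log(400K)=O(\Lambda^3)$.

If $J<J_0$, then $y\le(J_0+1)u_N$, and (12) follows from (11).

If $J>T$, then $y\le\beta(T)$, and (12) follows from (10). Indeed, when $N/s^2\le\Gamma T$, we have $D(\Gamma T)\ge J>T$, so $\beta(T)>1$. When $N/s^2>\Gamma T$, we have $y\le s\sqrt{\Gamma D(N/s^2)/N}\le\beta(T)$.

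It remains to treat $J_0\le J\le T$.

*Matching moments.* Draw a label $Z\in\{1,\dots,L\}$ with $\Pr(Z=i)$ proportional to $\binom{2L}{L+i}$, and put $\sigma=(-1)^{Z+1}$. Every polynomial $F$ of degree below $2L$ satisfies the finite-difference identity
$$\sum_{i=-L}^L(-1)^i\binom{2L}{L+i}F(i)=0 .$$
Taking $F(i)=i^{2j}$, and then $F=1$, gives
$$\mathbb E[\sigma Z^{2j}]=0\quad(1\le j<L),\qquad b:=\mathbb E\sigma=\frac{\binom{2L}L}{2\sum_{i=1}^L\binom{2L}{L+i}}\ge\frac1{2L}.\tag{13}$$

*The instances.* Let $g$ be a $K\times J$ matrix of independent fair signs. For instance $k$, draw independent labels $(Z_i,\sigma_i)_{i\le J}$ and replace row $k$ of $g$ by $(\sigma_i)$. Rare type $i$ is the user $o+a\cdot(\text{column }i)$, where $0<a\le s/4$. Put
$$\eta=\frac1{20NL^2},\qquad w=\frac15\Big(\frac{\Gamma\eta J}2\Big)^\kappa .$$
The source gives weight $1$ to the neutral user and weight $\eta Z_i^2$ to type $i$, and is then normalized. The target gives mass $w/J$ to each rare type and $1-w$ to the neutral user.

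The rare weights sum to at most $J/(20N)\le1/40$. Thus $P_0$ dominates both $0.9\,\delta_o$ and $\eta J/2$ times the uniform law on rare types. By (8), the norm in (1) is at most $1/0.9+\Gamma^\kappa/5\le\Gamma^\kappa$. Inequality (9), with $n_1=N/s^2$, gives $d(n)\le D(n)$. So every realization lies in $\mathcal I(D)$.

*Generating the survey.* Draw independent Poisson counts, with mean $10N$ for the neutral user and mean $\theta_i=10N\eta Z_i^2\le\frac12$ for type $i$. Order the resulting users uniformly at random and keep the first $N$. If there are fewer than $N$, draw a fresh sample instead. Given the instance, the result is an i.i.d. sample from $P_0$. The neutral count alone is at least $N$, except with probability $(10e^{-9})^N<0.002$.

*Hiding row $k$.* Let $Y_i$ be the count of type $i$. Its sign is visible only when $Y_i\ge1$. For a fair sign $\xi$ independent of $Y_i$, the total variation distance between $(Y_i,\sigma_i\mathbf 1\{Y_i\ge1\})$ and $(Y_i,\xi\mathbf 1\{Y_i\ge1\})$ is
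$$\frac12\sum_{n\ge1}\Big|\mathbb E\Big[\sigma_ie^{-\theta_i}\frac{\theta_i^n}{n!}\Big]\Big|\le\frac12\sum_{n\ge1,\ l\ge0}\frac{|\mathbb E[\sigma_i\theta_i^{n+l}]|}{n!\,l!}\le\frac12\sum_{j\ge L}\frac1{j!}\le\frac1{L!}.$$
Here terms with $n+l<L$ vanish by (13), and the others are bounded using $\theta_i\le\frac12$. Over all $J$ types, the distance is at most $J/L!\le0.01$.

Define the reference survey and means by the same construction, with the unmodified matrix $g$ and labels independent of it. For each $k$, maximally couple the counts and visible signs of row $k$ with those of the reference. Then draw the labels of instance $k$ from their conditional law. This uses nothing from the other rows, the neutral count or the randomness for ordering, so all of these can be shared. The two surveys agree with probability at least $0.988$.

*The gap.* The target mean of an arm is $\frac12+wa\cdot(\text{average of its row})$. Hence the means of arms $j\ne k$ equal their reference values. Since $J\ge J_0$, Hoeffding's inequality shows that the following hold together with probability at least $0.99$:

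- every row of $g$ has average within $b/4$ of $0$;
- the row $(\sigma_i)$ has average within $b/4$ of $b$.

Conditions 1–3 of Lemma 4 thus hold with $K'=K$ and $\Delta=wab/2$. At $a=s/4$,
$$\Delta\ge\frac{s(\Gamma J/N)^\kappa}{3200L^3}\ge\frac y{6400L^3}.$$
If necessary, decrease $a$ until $\Delta=\frac1{40}\sqrt{K/T}$. Lemma 4 now gives (12).

Taking the supremum over $s$ in (12), and combining it with (10) and (11), proves Theorem 2. ∎

**Proof of Proposition 2.** Let $a=\min\{\frac14,\frac1{80}\sqrt{K/T}\}$.

(a) For a fair sign $\xi$, instance $k$ has $G_k=\frac12+a\xi$ and $G_j=\frac12-a\xi$ for $j\ne k$. The covariance has rank one, and the marginals do not depend on $k$. Obtain the target by conditioning on $\xi=1$. Apply Lemma 4 with $\mu_j^0=\frac12-a$ for all $j$ and $\Delta=2a$.

(b) Let $G_j=\frac12+a\xi_j$, with independent fair signs. In instance $k$, take $X=\xi_k$, regard the other signs as noise, and obtain the target by conditioning on $X=1$. The law of the survey does not depend on $k$. Apply Lemma 4 with $\mu^0=o$ and $\Delta=a$. ∎
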